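# Exact Stability Region of $N$-Node Slotted ALOHA With Reordered Asynchronous Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** With more than two nodes, the stability region of buffered slotted ALOHA depends on the traffic statistics and has no known explicit description. We study $N$ full-duplex nodes fed by one source, which carries at most one packet per slot and may reorder packets in a finite buffer. For every $N$ and all transmission probabilities in $(0,1)$, we determine, up to its boundary, the set of rates that the source can stabilize using $\lceil\log_2N\rceil$ feedback bits per frame. The set is explicit and is the same for all stationary ergodic inputs. No feedback is needed if $N\le3$ or if the transmission probabilities sum to at most one. In these cases the set is also the union of the classical stability regions over all stationary ergodic traffic. For four nodes, feedback can be necessary. With equal rates and optimized transmission probabilities, the largest total throughput is $1/2$ for $N=2,3,4$ and $\frac1e+\frac{\ln N}{2eN}+O(\frac{\ln\ln N}{N})$ for large $N$, with or without feedback.

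## I. Introduction

The first question about a slotted ALOHA network is which arrival rates it can carry. The question is hard because the service rate of each queue depends on which other queues are empty.

The authors in [2] solved the two-node case, and the authors in [3] rederived the solution using dominant systems. In [4], the $N$-node region was expressed through joint emptiness probabilities, which are unknown in general. The authors in [5] ordered the nodes by their stability rank and obtained inner and outer bounds. Linear sufficient conditions were given in [6]. In [7], the authors treated the queues as independent and proved that this decoupling approximation becomes exact for many small independent users.

When the transmission probabilities are optimized, the usual benchmark is the capacity region of the collision channel without feedback [8]. Its total throughput for equal rates is $(1-1/N)^{N-1}$. The author in [9] proved that this region is the closure of the stability region for one correlated arrival law, and left open whether the arrival law matters. The resulting conjecture is reviewed in [10].

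The authors in [1] considered asynchronous traffic, in which two nodes never receive a packet in the same slot, as happens when one source feeds several relays. They solved the two-node half-duplex network and left full-duplex nodes and larger networks as future work. Their scenario suggests a different way to pose the stability problem. A single source can choose the order in which it forwards packets, and so it controls the traffic statistics that make the problem hard. We show that the best it can achieve has an exact answer. Our contributions are as follows.

- We derive the stability region, up to its boundary, for any number of nodes and any transmission probabilities, when a finite-buffer source reorders packets using feedback (Theorem 1). The converse covers every stationary ergodic traffic and strengthens the outer bound of [5].
- We remove the feedback in three cases, which include $N\le3$ and $\sum_iP_i\le1$ (Theorem 2). There, our condition is the best possible necessary condition, in terms of rates, for classical slotted ALOHA. A four-node example shows that feedback cannot always be removed.
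- We optimize the transmission probabilities. This gives the three-node region in closed form, the equal-rate throughput for $N\le4$, and its second-order term for large $N$ (Theorems 3 and 4).

Reordered traffic has memory, so these results do not decide the conjecture above for arrivals that are independent across slots.

Section II describes the model, and Section III develops the queueing arguments. Section IV proves the theorems. Section V evaluates the formulas, and Section VI concludes.

## II. System Model

The nodes $\mathcal I=\{1,\dots,N\}$, $N\ge2$, have infinite buffers and a common receiver. Let $Q_i(t)$ be the length of queue $i$ at the start of slot $t$. Let $\xi_i(t)$ be independent Bernoulli variables with means $P_i\in(0,1)$. Node $i$ transmits if $Q_i(t)>0$ and $\xi_i(t)=1$, and it succeeds if no other node transmits. Nodes are full-duplex, and a packet received in slot $t$ can be sent from slot $t+1$ onward. If $U$ is the set of nonempty queues, node $i$ succeeds with probability
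$$\mu_i(U)=\frac{r_i\mathbf 1\{i\in U\}}{H(U)},\qquad r_i=\frac{P_i}{1-P_i},\qquad H(U)=\prod_{j\in U}(1+r_j).$$

The *input* is a stationary ergodic sequence of packet counts, independent of the $\xi_i(t)$. Packets for node $i$ have rate $\lambda_i\in(0,\infty)$, and $\bar\lambda=(\lambda_1,\dots,\lambda_N)$. The input is *asynchronous* if it contains at most one packet per slot.

The input passes through a source with a finite buffer of any fixed size. The source cannot drop or redirect packets, but it may time them by any causal rule. In the *classical network*, it forwards every packet at once. The network is *stable* if the queue lengths are tight from every initial queue vector.

In a *frame rule*, the source collects an asynchronous input for $F$ slots and forwards these slots in permuted order during the next $F$ slots. The rule is *blind* if the permutation depends only on the collected input. We call $\bar\lambda$ *attainable* if every asynchronous input with these rates is stabilized by some frame rule. It is *blindly attainable* if a blind rule suffices.

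Applying a blind rule to an i.i.d. input, with a uniformly random frame origin, gives a stationary ergodic asynchronous traffic with the same rates. Our blind rules therefore also produce traffic under which the classical network is stable.

We use the dominance property of [3]. For fixed $\xi$, no queue becomes shorter if we add initial packets, add arrivals, or let empty nodes send dummy packets. Indeed, when a queue has the same positive length in both systems, a success in the larger system is also a success in the smaller one.

## III. Queueing Theoretic Analysis

### A. The Network Load

Put $y_i=\lambda_i/r_i$. Unless stated otherwise, the nodes are numbered by the stability rank of [5], so that $y_1\le\dots\le y_N$. Let $\mathcal U_k$ be the family of subsets of $\mathcal I$ that contain $\{k,\dots,N\}$, and define
$$\Gamma_k=\min\Big\{\sum_{U\in\mathcal U_k}x_U:\ x\ge0,\ \sum_{U\in\mathcal U_k}x_U\mu_i(U)\ge\lambda_i\ \text{ for } i\le k\Big\}.\tag{1}$$
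This is the least time needed to serve the traffic of nodes $1,\dots,k$ while nodes $k,\dots,N$ are backlogged. The *load* is $\Gamma=\max_k\Gamma_k$. It is homogeneous of degree one in $\bar\lambda$.

For $\rho\in[0,1]^N$, let $\Psi(\rho)$ be the minimum of $\mathbb E H(U)$ over random sets $U$ with $\mathbb P(i\in U)=\rho_i$. This is the convex envelope of $\prod_i(1+r_i\rho_i)$ on the unit cube.

**Lemma 1.** *At an optimum of (1), the constraints with $i<k$ are tight. Moreover,*
$$\Gamma=\max_k\ y_k\,\Psi\Big(\frac{y_1}{y_k},\dots,\frac{y_{k-1}}{y_k},1,\dots,1\Big).\tag{2}$$

*Proof.* Put $z_U=x_U/H(U)$. The cost becomes $\sum_Uz_UH(U)$, and the constraints become $\sum_{U\ni i}z_U\ge y_i$ for $i\le k$. If a constraint with $i<k$ is slack, moving a little mass from some $U\ni i$ to $U\setminus\{i\}$ lowers the cost. This proves the first claim.

With $Z=\sum_Uz_U$, it follows that $\Gamma_k=\min_{Z\ge y_k}G_k(Z)$, where
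$$G_k(Z)=Z\,\Psi(y_1/Z,\dots,y_{k-1}/Z,1,\dots,1).$$
Thus $\Gamma_k\le G_k(y_k)$, and it remains to show that $G_k(y_k)\le\Gamma$. This holds for $k=1$ because $G_1$ is increasing. For $k>1$, the function $G_k$ is convex on $[y_{k-1},\infty)$. By induction, $G_k(y_{k-1})=G_{k-1}(y_{k-1})\le\Gamma$. Also $G_k(Z)\le\Gamma$ for some $Z\ge y_k$. Convexity gives $G_k(y_k)\le\Gamma$. ∎

Write $c_k=\prod_{j\ge k}(1-P_j)$ and $\Lambda_k=\sum_{i<k}\lambda_i$. For $U\in\mathcal U_k$ we have $c_kH(U)\ge1+\sum_{i\in U,\,i<k}r_i$. Hence $\Gamma\le1$ implies
$$\Lambda_k+y_k\le c_k\quad\text{for all }k,\tag{3}$$
which is the outer bound of [5].

### B. A Necessary Condition for Stability

**Lemma 2.** *Suppose the network is stable for some input and some source rule. Fix $k$ and $\varepsilon\in(0,y_1)$. For every large $n$ there is an initial state, with queues $1,\dots,k-1$ empty, from which the following has probability at least $1/2$. There is a time $T\ge n$ before which queues $k,\dots,N$ are never empty, and the fractions $x_U$ of the first $T$ slots with nonempty set $U$ satisfy*
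$$\sum_Ux_U\mu_i(U)\ge\lambda_i-2\varepsilon r_i\quad\text{for } i\le k.$$
*In particular, $\Gamma\le1$.*

*Proof.* Let $U(t)$ be the set of nonempty queues, and put
$$\tau(t)=\sum_{u<t}\frac1{H(U(u))},\qquad \tau_i(t)=\sum_{u<t}\frac{\mathbf 1\{i\in U(u)\}}{H(U(u))}.$$
Define $e_i(t)$ by
$$Q_i(t)/r_i=Q_i(0)/r_i+y_it-\tau_i(t)+e_i(t).\tag{4}$$
The number of departures from node $i$ minus $r_i\tau_i(t)$ is a martingale with bounded increments. The cumulative arrivals differ from the cumulative input by at most the source buffer size. By Azuma's inequality and the ergodic theorem, there is an $M$, independent of the initial state, for which the event
$$E=\{|e_i(t)|\le\varepsilon t/2+M\ \text{ for all } i,t\}$$
has probability at least $1/2$.

Let $n\ge(M+1)/\varepsilon$. Start with $Q_i(0)=0$ for $i<k$ and $Q_j(0)>r_j(n+M)$ for $j\ge k$. Let $T$ be the first time at which $\tau(t)-(y_k-\varepsilon)t\ge n$, so that $T\ge n$. On $E$, (4) gives $Q_j(t)/r_j>\varepsilon t/2$ for $j\ge k$ and $t<T$. Stability therefore forces $T<\infty$ almost surely on $E$.

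By the definition of $T$,
$$\tau(T)-\tau(u)\ge(y_k-\varepsilon)(T-u)\quad\text{for all } u\le T.$$
Taking $u=0$ gives $\tau_k(T)=\tau(T)\ge(y_k-\varepsilon)T$ on $E$. For $i<k$, let $u\le T$ be the last time with $Q_i(u)=0$. On $E$, (4) gives $\tau_i(u)\ge(y_i-\varepsilon)u-M$. Since $y_i\le y_k$,
$$\tau_i(T)\ge\tau_i(u)+\tau(T)-\tau(u)-1\ge(y_i-\varepsilon)T-M-1\ge(y_i-2\varepsilon)T.$$
Finally, $\sum_Ux_U\mu_i(U)=r_i\tau_i(T)/T$. Letting $\varepsilon\to0$ gives $\Gamma_k\le1$. ∎

### C. Stabilizing Frame Rules

In this subsection the numbering of the nodes is arbitrary. We design for rates $\bar\lambda$ and stabilize any asynchronous input with rates $0\le\lambda_i'<\lambda_i$.

A *profile* is a nonnegative step function $a=(a_i)$ on $[0,1)$ with $\sum_ia_i\le1$ and $\int a_i=\lambda_i$. A *$k$-schedule* for $a$ is a step function $U:[0,1)\to\mathcal U_k$ with two properties.

- **(S1)** $\int_0^1\mu_k(U(s))\,ds\ge\lambda_k$.
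- **(S2)** For $i<k$, $a_i$ vanishes wherever $i\notin U$. On each maximal interval $[u,v)$ where $i\in U$, called a *window* of $i$, we have $\int_s^v(a_i-\mu_i(U))\le0$ for all $s\in[u,v)$.

The window inequality holds if $a_i\le\mu_i(U)$ pointwise. It also holds if the window is *front-loaded*, meaning that the two functions have equal integrals over it, with $a_i\ge\mu_i(U)$ on an initial part and $a_i=0$ afterward.

Choose an integer $K$ and $\zeta\in(0,1)$ such that $K\lambda_i>(K+2)(\lambda_i'+2\zeta)$ for all $i$. A frame has $K+2$ periods of $L$ slots, so $F=(K+2)L$. Only $L$ tends to infinity.

Repeat the profile, stretched to length $L$, over the first $K$ periods, and set it to zero in the last two. Also set it to zero in a guard interval of $\lceil L^{2/3}\rceil$ slots before the end of each period and before each discontinuity of the finitely many profiles and schedules in use. A *template* assigns each slot to at most one node, subject to two conditions:

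- Node $i$ gets no slot where its modified profile vanishes.
- In every interval, the number of slots of node $i$ is within $L^{3/5}$ of the sum of its modified profile.

Independent random assignment and Hoeffding's inequality show that templates exist for large $L$. They give node $i$ at least $(\lambda_i'+2\zeta)F$ slots.

A collected frame *overflows* if it has more than $(\lambda_i'+2\zeta)F$ packets for some $i$. Such a frame is forwarded unchanged. Otherwise, the packets are placed in the slots that a template assigns to their nodes. Below, "w.h.p." means with conditional probability, given the input and the past, tending to one uniformly as $L\to\infty$.

**Lemma 3.** *Suppose $a$ has a $k$-schedule. Consider a frame without overflow that uses the template of $a$ and starts with queues $1,\dots,k-1$ empty and $Q_k=n$. W.h.p., it ends with those queues empty and $Q_k\le(n-\lambda_kL)^+$.*

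*Proof.* Repeat the schedule over all $K+2$ periods, and let $U_t$ be its value in slot $t$. Call $t$ a *chance* for node $i$ if $i$ is the only member of $U_t$ with $\xi_i(t)=1$. W.h.p., the number of chances of each node in each interval is within $L^{3/5}$ of its mean. We work on this event.

Let $i<k$, and let $t$ be a template slot of $i$. Later in the same window, a guard interval removes a mass of order $L^{2/3}$ from the profile of $i$. By (S2), the arrivals from $t$ to the end of the window are therefore no more numerous than the chances after $t$ in that window.

We claim that all nonempty queues belong to $U_t$ in every slot. This holds initially. As long as it holds, each chance of a nonempty node is a success. Hence each queue $i<k$ is empty at the end of each of its windows, and it stays empty until the next one. The claim follows by induction on time.

Node $k$ can thus use all its chances. By (S1) and the two silent periods, its chances in the frame exceed its arrivals by at least $2\lambda_kL-o(L)$. From any arrival to the end of the frame, they exceed its arrivals by at least $\lambda_kL-o(L)$. The single-queue recursion gives the stated bound. ∎

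**Lemma 4.** *Let $W_1,\dots,W_m$ be fixed nonnegative linear combinations of the queue lengths that vanish together only when the network is empty. At the start of a frame, let $j$ be the first index with $W_j>0$, or $j=m$ if there is none. Suppose that, for some $\delta>0$, a frame without overflow w.h.p. ends with $W_1=\dots=W_{j-1}=0$ and reduces $W_j$ to at most $(W_j-\delta L)^+$. Then the network is stable for large $L$.*

*Proof.* In any frame, $\lceil W_l/(\delta L)\rceil$ grows by at most an integer $M$ that does not depend on $L$. Put
$$V=\sum_l(M+1)^{m-l}\lceil W_l/(\delta L)\rceil,\qquad C=(M+1)^m.$$
Since $\sum_{l>j}M(M+1)^{m-l}=(M+1)^{m-j}-1$, the values of $V$ at frame boundaries satisfy
$$V_{n+1}\le(V_n-1)^++C(b_n+b_n').$$
Here $b_n$ indicates overflow, and $b_n'$ indicates failure of the w.h.p. event. We may dominate the $b_n'$ by i.i.d. Bernoulli variables with mean $o(1)$, independent of the input.

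Suppose the input frame starting at time $t$ overflows. Then each block of $F$ input slots starting in $[t,t+\zeta F]$ has more than $(\lambda_i'+\zeta)F$ packets for some $i$. By the ergodic theorem, such starting points have a deterministic frequency $\beta_F$, which tends to zero as $F\to\infty$. So the long-run average of $b_n$ is almost surely at most $\beta_F/\zeta$.

For large $L$, the stationary sequence $C(b_n+b_n')$ therefore has long-run average below one almost surely. By Loynes' construction [11], $V_n$ is tight, and so are the queue lengths. ∎

Taking $W_j=Q_j$ in Lemmas 3 and 4 gives a criterion that we use repeatedly.

**(B)** *If one profile has a $k$-schedule for every $k$, then all rate vectors strictly below $\bar\lambda$ in every coordinate are blindly attainable.*

**Lemma 5.** *The hypothesis of (B) holds if*
$$\Lambda_k+\max\Big\{y_k,\ \sum_{i<k}y_i\Big\}\le c_k\quad\text{for all }k.\tag{5}$$

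*Proof.* In the $k$-schedule, give each node $i<k$ finitely many intervals of total length $\lambda_i/(P_ic_k)$, with all intervals disjoint. They fit in $[0,1)$ by (5), because $\lambda_i/P_i=\lambda_i+y_i$.

We build these schedules successively. To pass from $k$ to $k+1$, shrink each interval toward its left endpoint by the factor $1-P_k$. Then place the intervals of node $k$ in the free space. In the $k$-schedule, $\int\mu_k=r_k(c_k-\Lambda_k)\ge\lambda_k$, which is (S1).

Let $U$ be the $N$-schedule. Set $a_i=\mu_i(U)$ for $i<N$, and scale $\mu_N(U)$ down to obtain $a_N$. Every interval in every schedule is then front-loaded, so (S2) holds. ∎

## IV. Stability Region and Maximum Throughput

### A. Fixed Transmission Probabilities

**Theorem 1.** *Let $N\ge2$ and $P_1,\dots,P_N\in(0,1)$. If $\Gamma>1$, the network is unstable for every input with rates $\bar\lambda$ and every finite-buffer source. If $\Gamma<1$, then $\bar\lambda$ is attainable, and the source needs only the index of the first nonempty queue at the start of each frame.*

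*Proof.* The first claim is Lemma 2. By homogeneity, it suffices to assume $\Gamma\le1$ and stabilize all strictly smaller rates.

For each $k$, take an optimum $x$ of (1). Give each set $U$ an interval of length $x_U$, and give the rest of $[0,1)$ to the set $\{k,\dots,N\}$. For $i\le k$, let $a_i$ be the multiple of $\mu_i(U(\cdot))$ with integral $\lambda_i$. The multiplier is at most one, and by Lemma 1 it equals one for $i<k$. The nodes $i>k$ fit into the unused part $1-\sum_{j\le k}a_j$, because $\sum_i\lambda_i\le\Gamma_N\le1$. We obtain a profile $a^{(k)}$ with a $k$-schedule.

The source uses the template of $a^{(k)}$ when $k$ is the first nonempty queue, with $k=N$ if all queues are empty. Lemmas 3 and 4 apply with $W_j=Q_j$. ∎

Formula (2) is elementary in two common cases. For three nodes, the minimum in $\Psi$ makes nodes 1 and 2 overlap as little as possible, so
$$\Gamma=\max\Big\{\frac{y_1}{c_1},\ \frac{\lambda_1+y_2}{c_2},\ \frac{\lambda_1+\lambda_2+y_3+r_1r_2(y_1+y_2-y_3)^+}{c_3}\Big\}.$$

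For any $N$ and a common probability $P_i=P$, let $m_k$ and $f_k$ be the integer and fractional parts of $\sum_i\min\{1,\lambda_i/\lambda_k\}$. Then
$$\Gamma=\max_k\frac{\lambda_k\,(1-P+Pf_k)}{P(1-P)^{m_k}}.\tag{6}$$
Indeed, $H(U)$ is convex in $|U|$, so it is best for $|U|$ to take two adjacent values. Systematic sampling [13] achieves this: lay arcs of lengths $\rho_i$ end to end around a circle of length one, and select those covering a uniform point.

**Theorem 2.** *If $\Gamma<1$, then $\bar\lambda$ is blindly attainable in each of the following cases:*

1. *$P_1+\dots+P_{N-1}\le1$;*
2. *$N\le3$;*
3. *$y_k\ge\sum_{i<k}y_i$ for every $k$.*

*In particular, let $N\le3$ or $\sum_iP_i\le1$. Then the union of the classical stability regions over all stationary ergodic traffic contains $\{\Gamma<1\}$ and is contained in $\{\Gamma\le1\}$.*

*Proof.* Again assume $\Gamma\le1$ and consider strictly smaller rates. Case 3 follows from (3) and Lemma 5.

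*Case 1.* Always use $a^{(N)}$, and let $U_t$ be its $N$-schedule. We apply Lemma 4 with
$$W_1=\sum_{i<N}(1-P_i)Q_i,\qquad W_2=Q_N.$$
Lemma 3 handles the frames that start with $W_1=0$.

For the other frames, use a dominant system during the first $K$ periods. In it, every template slot is filled, and the nodes in $U_t$ send dummy packets when empty. The set of contending nodes then contains $U_t$. For a set $S$ containing $N$, put
$$\phi(S)=\sum_{i<N}(1-P_i)\mu_i(S)=\frac1{H(S)}\sum_{i\in S,\,i<N}P_i.$$
Adding a node $j$ to $S$ changes $\phi$ by
$$\frac{P_j}{H(S)}\Big(1-P_j-\sum_{i\in S,\,i<N}P_i\Big)\ge0.$$
By Azuma's inequality, the successes of the nodes $i<N$, real or dummy and weighted by $1-P_i$, therefore total at least $KL\sum_{i<N}(1-P_i)\lambda_i-o(L)$ w.h.p.

Only $o(L)$ of these successes are dummy. To see this, fix a window of node $i$ and stop at its last dummy success there. All packets that arrived earlier in the window have left by then. Every success of $i$ in the window is a chance, as defined in Lemma 3. Since $a_i=\mu_i(U)$, the numbers of chances and arrivals in any interval differ by $o(L)$ w.h.p. So the window contains $o(L)$ dummy successes, and the number of windows is bounded.

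Thus $W_1$ grows by at most $o(L)$ over the first $K$ periods, and by dominance the same holds in the real system. In the two silent periods, w.h.p. each node $i$ has at least $\mu_i(\mathcal I)L$ slots in which it alone has $\xi_i=1$. Each queue either empties or loses that many packets. This gives the hypothesis of Lemma 4 with $\delta=\frac12\min_i\min\{\lambda_i,(1-P_i)\mu_i(\mathcal I)\}$.

*Case 2.* Case 1 covers $N=2$. For $N=3$, use $a^{(3)}$ with its sets in the order $\{1,3\},\{1,2,3\},\{2,3\},\{3\}$. The constant $U=\mathcal I$ is a 1-schedule, since $\Gamma_1\le1$.

For a 2-schedule, use $\mathcal I$ on $[0,b)$ and $\{2,3\}$ afterward, where $b=\lambda_1/\mu_1(\mathcal I)$. The window of node 1 is front-loaded. By Lemma 1, an optimum for $\Gamma_2$ has $x_{\mathcal I}=b$, so $\Gamma_2\le1$ gives (S1). Now apply (B). ∎

Some restriction in Theorem 2 is unavoidable.

**Proposition 1.** *Let $(P_i)=(\frac13,\frac13,\frac59,\frac12)$ and $\bar\lambda=\frac{1-\eta}{27}(1,1,5,6)$. For small $\eta>0$, we have $\Gamma<1$, but the classical network is unstable for every stationary ergodic traffic with these rates.*

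*Proof.* First take $\eta=0$ and multiply all rates by 27. Then $r=(\frac12,\frac12,\frac54,1)$ and $y=(2,2,4,6)$. In the variables of Lemma 1, let $Z_{ij}$ be the mass of the sets containing both $i$ and $j$.

- For $k=1,2$, the choice $z_{\mathcal I}=2$ costs $81/4$.
- For $k=3$, the cost is at least $27+\frac98Z_{12}$. The choice $z_{\{1,3,4\}}=z_{\{2,3,4\}}=2$ costs 27.
- For $k=4$, the choice $z_{\{1,2,4\}}=2$, $z_{\{3,4\}}=4$ costs 27. If $Z_{12}=0$, put $v=Z_{13}+Z_{23}$. Then $Z\ge6$ and $Z+v\ge8$, so the cost is at least $2(Z+7+\frac58v)\ge28.5$.

For the original rates, this gives $\Gamma=1-\eta$. By compactness, there is also a $\beta>0$ with the following property for small $\eta$ and $\varepsilon$. Any frequencies satisfying the inequalities of Lemma 2 give the sets containing $\{1,2\}$ a weight below $\beta$ when $k=3$, and above $2\beta$ when $k=4$.

Let nodes $k,\dots,N$ always contend, and start the other queues empty. By dominance, the number of slots in which queues 1 and 2 are both nonempty is superadditive. By Kingman's theorem [12], it has a deterministic almost sure frequency $v_k$. Dominance also gives $v_3\ge v_4$.

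Before the time $T$ of Lemma 2, the classical network coincides with this system. If the network were stable, letting $n\to\infty$ in that lemma would give $v_3\le\beta$ and $v_4\ge2\beta$, a contradiction. ∎

### B. Optimized Transmission Probabilities

**Theorem 3.** *If a three-node network is stable, then for some numbering of the nodes and some $c\in(0,1)$,*
$$\big(\sqrt{\lambda_1}+\sqrt{\lambda_2}\big)^2\le c,\qquad \lambda_3\le(1-c)\Big(1-\frac{\lambda_1+\lambda_2}{c}\Big).\tag{7}$$
*Conversely, if (7) holds, all strictly smaller rate vectors are blindly attainable with suitable transmission probabilities.*

*Proof.* Put $c=1-P_3$. For $k=2$, (3) reads $\lambda_1/(1-P_2)+\lambda_2/P_2\le c$. By Cauchy–Schwarz, this gives the first inequality. For $k=3$, (3) is the second inequality.

Conversely, take $P_3=1-c$ and $P_i=\sqrt{\lambda_i}/(\sqrt{\lambda_1}+\sqrt{\lambda_2})$ for $i=1,2$. Each nontrivial inequality in (5) reduces to one of the two in (7). ∎

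Let $\theta_N$ be the supremum of the total rate over all stable $N$-node networks with equal rates. The supremum ranges over transmission probabilities, inputs and finite-buffer sources.

**Theorem 4.** *We have $\theta_N\le1/2$ for all $N\ge2$, with equality for $N=2,3,4$. As $N\to\infty$,*
$$\theta_N=\frac1e+\frac{\ln N}{2eN}+O\Big(\frac{\ln\ln N}{N}\Big).\tag{8}$$
*These statements remain true if the supremum is restricted to classical networks with stationary ergodic asynchronous traffic. Moreover, every stable network with $\max_i\lambda_i\le\varepsilon\le1$ satisfies*
$$\sum_i\lambda_i\le\frac1e+\frac\varepsilon2\ln\frac1\varepsilon+2\varepsilon.\tag{9}$$

*Proof.* All the constructions below are blind, which gives the claim about classical networks.

*The value $1/2$.* Let every rate equal $\varepsilon$. Put $c_{N+1}=1$ and $u_k=c_k/\varepsilon-(k-1)$. Since $r_k=c_{k+1}/c_k-1$, (3) gives $u_k>0$ and
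$$u_{k+1}\ge u_k+(k-1)/u_k.$$
Hence $u_3\ge2$, and by induction $u_{k+1}\ge k$ for $k\ge2$. At $k=N$ this says $N\varepsilon\le1/2$.

For $N\le4$ and $\varepsilon<1/(2N)$, take $P_k=1/k$ for $k\ge2$. For these $k$, we have $c_k=(k-1)/N$, and the left side of (5) is at most $2(k-1)\varepsilon+y_1$. For $k=1$, (5) reads $\varepsilon\le P_1/N$. So (5) holds when $P_1$ is close to one.

*The upper bounds.* Put $\ell_i=\ln(1+r_i)$. For every $U$,
$$\sum_i\frac{\ell_i}{r_i}\mu_i(U)=\frac{\ln H(U)}{H(U)}\le\frac1e.$$
Thus $\Gamma_N\le1$ gives $\sum_i\lambda_i\ell_i/r_i\le1/e$. Also $\ell_i/r_i=\ell_i/(e^{\ell_i}-1)\ge1-\ell_i/2$.

We may assume $\sum_i\lambda_i>2\varepsilon$. Let $k\le N$ be the first index with $\Lambda_k\ge\varepsilon$, so that $\Lambda_k<2\varepsilon$. By (3), $\sum_{i\ge k}\ell_i=\ln(1/c_k)\le\ln(1/\varepsilon)$. Therefore
$$\sum_{i\ge k}\lambda_i\le\frac1e+\frac\varepsilon2\ln\frac1\varepsilon,$$
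which proves (9). For equal rates $\varepsilon\le1/N$, (9) first gives $N\varepsilon\le1/e+O(\ln N/N)$. Substituting this back gives the upper bound in (8).

*The lower bound.* For small $\varepsilon$, put
$$\ell=\frac1{\ln(1/\varepsilon)},\quad p=1-e^{-\ell},\quad r=e^\ell-1,\quad h=\Big\lfloor\frac1\ell\ln\frac{\ell}{2e\varepsilon}\Big\rfloor,\quad w=\frac{e\varepsilon}{p},\quad\omega=hw.$$
Then $\omega\to0$ as $\varepsilon\to0$, and we assume $\omega\le1/2$. Use three groups of nodes, numbered in this order and all with rate $\varepsilon$:

- Group $\mathcal A$ has $h$ nodes with $\ell_i=\ell$.
- Group $\mathcal B$ has $n_B=\lfloor\ell(1-\omega)/(e\varepsilon)\rfloor$ nodes with $\ell_i=\ell/n_B$.
- Group $\mathcal C$ has $n_C=\lfloor(1-\ell)(1+\omega pr)/(e\varepsilon)\rfloor$ nodes with $\ell_i=(1-\ell)/n_C$.

Let $J_j=[(j-1)w,jw)$ for $j\in\mathcal A$. Define $U^*$ to be $\mathcal C\cup\{j\}$ on the first fraction $1-p$ of $J_j$, to be $\mathcal C$ on the rest of $J_j$, and to be $\mathcal B\cup\mathcal C$ on $[\omega,1)$. For the three groups, $\int\mu_i(U^*)$ equals
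$$\varepsilon,\qquad r_i(1-\omega)/e,\qquad r_i(1+\omega pr)/e,$$
respectively. Each is at least $\varepsilon$, because $r_i\ge\ell_i$. Let $a_i$ be the multiple of $\mu_i(U^*)$ with integral $\varepsilon$. This profile has a $k$-schedule for every $k$.

- For $k\in\mathcal C$, use $U^*$.
- For $k\in\mathcal B$, use $\mathcal B\cup\mathcal C\cup\{j\}$ on $J_j$ and $\mathcal B\cup\mathcal C$ on $[\omega,1)$. The window $J_j$ has capacity $wp/e=\varepsilon$ and is front-loaded. Nodes in $\mathcal B$ have $a_i\le\mu_i$ pointwise.
- For $k\in\mathcal A$, use $\mathcal I$ throughout. Each $j\in\mathcal A$ has $\mu_j(\mathcal I)=re^{-h\ell-1}\ge2\varepsilon$, and its arrivals lie in $[0,1/2)$.

By (B), every common rate below $\varepsilon$ is blindly attainable. The number of nodes is at least
$$\frac1{e\varepsilon}+h\Big(1-\frac\ell p+(1-\ell)r\Big)-2=\frac1{e\varepsilon}+\frac12\ln\frac1\varepsilon-\frac12\ln\ln\frac1\varepsilon+O(1),$$
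since the expression in parentheses is $\ell/2+O(\ell^2)$. Given a large $N$, choose $1/(e\varepsilon)=N-\frac12\ln N+\ln\ln N$. The construction then has at least $N$ nodes. Giving the surplus nodes no packets proves the lower bound in (8). ∎

## V. Numerical Results

The values in this section come from the formulas, and no simulation is used. The table gives the largest total rate when $P_i=1/N$ and $\lambda_i$ is proportional to $i$. Case 1 of Theorem 2 applies, so the exact value is also the supremum over all stationary ergodic traffic in the classical network. The decoupling approximation of [7] is the term $k=N$ of (2), with $\Psi(\rho)$ replaced by $\prod_i(1+r_i\rho_i)$.

| $N$ | Decoupling approximation | Exact value (6) | Outer bound (3) |
|---|---|---|---|
| 3 | 0.429 | 0.444 | 0.444 |
| 5 | 0.376 | 0.384 | 0.400 |
| 9 | 0.343 | 0.347 | 0.370 |

The exact value exceeds the approximation because reordering keeps the number of contending nodes nearly constant. It falls below (3) once collisions among the less loaded nodes become unavoidable.

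With equal rates and optimized probabilities, the throughput $1/2$ exceeds the benchmark of [8] by 12.5% for $N=3$ and by about 18.5% for $N=4$. For large $N$, the benchmark is about $\frac1e+\frac1{2eN}$. By (8), reordering multiplies the excess over $1/e$ by a factor asymptotic to $\ln N$.

## VI. Conclusion

We determined, up to its boundary, the stability region of full-duplex slotted ALOHA with any number of nodes, when a finite-buffer source reorders asynchronous traffic using feedback. For $N\le3$ or $\sum_iP_i\le1$, the same region is the union of the classical stability regions over all stationary ergodic traffic. We also obtained the optimized three-node region, the equal-rate throughput for up to four nodes, and its second-order asymptotics. The boundary $\Gamma=1$, the blind region outside the cases of Theorem 2, the delay cost of long frames, and the half-duplex version remain open.
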